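# ON APPROXIMATE SADDLE POINTS AND JORDAN OPERATOR ALGEBRAS

Claude

*Autonomous unpublished manuscript*

## PREFACE

Saddle point theorems for approximate strict solutions are usually proved for objectives with values in an order complete vector lattice. This paper asks which ordered spaces can serve when the problems are convex quadratic programs in one real variable satisfying Slater's condition. Suppose that the cone is generating and closed, and that the order intervals are compact, in some locally convex topology. Then the theorem holds exactly when every principal ideal is a JBW-algebra. In a Banach space with a closed, normal and generating cone, a regularized form of the theorem holds exactly when the dual space has this structure. As a consequence, a single interpolation axiom characterizes JBW-algebras among dual order unit spaces of arbitrary dimension.

## CONTENTS

1. Introduction
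2. Quadratic Interpolation
   - 2.1. Approximate Solutions and Interpolation
   - 2.2. Primal and Dual Spaces
3. The Jordan Structure
   - 3.1. Disjoint Elements and Projections
   - 3.2. The Product
   - 3.3. The Saddle Point Theorems
4. References

## 1. INTRODUCTION

Our purpose is to identify the order structure required by the approximate saddle point theorem of Vályi (1986, Theorem 2.2.5). That theorem extends Zowe (1977) and parallels the calculus of Kutateladze (1980). It says that, under a constraint qualification, a strict solution with error $e$ belongs to a saddle point with the same error. The objective space is assumed to be an order complete vector lattice.

If all convex problems are admitted, this assumption is unavoidable (Elster and Nehse (1978), Nehse (1978)). This excludes the order of self-adjoint operators, so it is natural to ask what smooth problems require. We study the simplest nonlinear ones: convex quadratic problems in one real variable, under Slater's condition. Their exact solutions have multipliers for every closed ordering cone. Their approximate solutions force the objective space to have the structure of an operator algebra.

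The main results are Theorems 3.3.1. and 3.3.2. For a space with compact intervals, as defined below, the saddle point theorem holds for these problems if and only if each principal ideal is a JBW-algebra. For an ordered Banach space, the theorem holds up to an arbitrarily small regularization if and only if the dual space has this structure. When there is an order unit, the latter means that the bidual is a JBW-algebra. The restriction to one variable cannot simply be dropped (Remark 3.3.2.).

For matrices and Hilbert space operators, sufficiency is essentially the classical factorization of positive polynomials (Rosenblum and Rovnyak (1985), Dette and Studden (2002)). Our contribution is the converse. It is a noncommutative counterpart of the theorem of Andô (1962), that an ordered Banach space has the Riesz interpolation property exactly when its dual is a lattice.

The closest earlier results are the order theoretic descriptions of operator algebras:

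- The Koecher–Vinberg theorem (see Faraut and Korányi (1994)) and the theorem of Connes (1974) assume self-duality and a form of homogeneity.
- Alfsen and Shultz (1978) and Iochum and Shultz (1983) assume a supply of positive projections, together with further geometric or spectral axioms.
- Walsh (2018), in finite dimensions, and Roelands and Tiersma (2025), in general, assume a gauge-reversing bijection of the open cone.
- Aubrun, La Piana and Müller-Hermes (2026) derive symmetry from a factorization property for cones of dimension at most five.

We assume no automorphisms, projections, inner product or spectral theory. The projections are constructed from an interpolation property of three vectors. The way of defining the product from them is taken from Alfsen, Iochum and Shultz (see Alfsen and Shultz (2003), Chapter 9). Their spectral hypothesis is not available here, so we give that part in full.

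Chapter 2. introduces the interpolation property, passes it to biduals and proves sufficiency. Chapter 3. constructs the algebra and combines the two directions.

All spaces are real, and all cones are convex and pointed. In an ordered vector space $(Y,C)$, the principal ideal of $u\in C\setminus\{0\}$ is
$$Y_u=\{y: -\lambda u\le y\le\lambda u\ \text{ for some }\lambda>0\}.$$
It carries the order unit norm, which is the infimum of these $\lambda$.

An *ordered Banach space* is a Banach space with a closed, normal and generating cone. There is then a constant $\kappa$ with two properties: $-z\le y\le z$ implies $\|y\|\le\kappa\|z\|$, and every $y$ admits such a $z$ with $\|z\|\le\kappa\|y\|$. The dual $Y^*$, with the dual cone $C^+$, is again an ordered Banach space (Andô (1962)).

We say that $Y$ has *compact intervals* if $C$ is generating and there is a Hausdorff locally convex topology in which $C$ is closed and all order intervals are compact. The dual of an ordered Banach space is an example. In such a space $Y_u$ is the dual of a Banach space $V$, and the weak* topology agrees with the given one on $[-u,u]$ (Ng (1971)). The cone of $Y_u$ is weak* closed by the Krein–Šmulian theorem, and $V$ is spanned by its positive elements (Ellis (1964)).

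A JB-algebra is a real Jordan Banach algebra with $\|x\circ x\|=\|x\|^2\le\|x\circ x+y\circ y\|$. It is ordered by its cone of squares. A JBW-algebra is a JB-algebra that is a dual Banach space. The self-adjoint part of a von Neumann algebra is the standard example. When we call $Y_u$ a JB- or JBW-algebra, we mean that it admits such a product with identity $u$ and with the given cone.

We use the following facts from Hanche-Olsen and Størmer (1984). Unital JB-algebras have a continuous functional calculus. The maps $U_xy=2x\circ(x\circ y)-(x\circ x)\circ y$ are positive, and they are order automorphisms for invertible $x$. The bidual of a JB-algebra, with the bidual order, is a JBW-algebra. Finally, we need their Proposition 3.1.6:

> **(JB)** Let a complete order unit space be a Jordan algebra whose identity is the order unit $u$. If $-u\le x\le u$ implies $0\le x\circ x\le u$, then it is a JB-algebra.

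**Definition 1.1.**

The problem $(QP)$ is to minimize
$$f(t)=f_0+tf_1+t^2f_2\qquad(f_0,f_1\in Y,\ f_2\in C)$$
over the set $F=\{t\in\mathbb R: h_j(t)\le0,\ j=1,\dots,k\}$. The $h_j$ are real convex polynomials of degree at most two. We always assume Slater's condition: there is a $t_1$ with $h_j(t_1)<0$ for all $j$. The Lagrangian is
$$\Phi(t,R)=f(t)+\sum_j h_j(t)r_j,\qquad t\in\mathbb R,\quad R=(r_1,\dots,r_k)\in C^k .$$

Let $e\in C$. A point $t_0\in F$ is an *$S(e)$-solution* if $f(t_0)\le f(t)+e$ for all $t\in F$. The pair $(t_0,R_0)\in F\times C^k$ is an *$S(e)$-saddle point* if

(i) $\Phi(t_0,R_0)\le\Phi(t,R_0)+e$ for all $t\in\mathbb R$,

(ii) $\Phi(t_0,R)\le\Phi(t_0,R_0)+e$ for all $R\in C^k$.

As $t_0$ is feasible, it suffices to check (ii) for $R=0$. Both conditions follow from
$$\Phi(t,R_0)\ge f(t_0)-e\qquad\forall\,t\in\mathbb R. \tag{1.1}$$

**Definition 1.2.**

The space $Y$ has the *saddle point property* if, for every $(QP)$ and every $e\in C$, each $S(e)$-solution $t_0$ belongs to an $S(e)$-saddle point.

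An ordered Banach space has the *asymptotic saddle point property* if, for the same data and every $\varepsilon>0$, there is a $d\in C$ with $\|d\|<\varepsilon$ such that $t_0$ belongs to an $S(e+d)$-saddle point of the problem with objective $f(t)+(t-t_0)^2d$.

## 2. QUADRATIC INTERPOLATION

### 2.1. Approximate Solutions and Interpolation

**Definition 2.1.1.**

The space $Y$ has property **(Q)** if, whenever $a,b\in C$ and $g\in Y$ satisfy
$$a-2tg+t^2b\in C\qquad\forall\,t\ge0, \tag{2.1}$$
there is a $g'\ge g$ with
$$a-2tg'+t^2b\in C\qquad\forall\,t\in\mathbb R. \tag{2.2}$$

An ordered Banach space has property **(AQ)** if this holds with $a+d$ and $b+d$ in place of $a$ and $b$ in (2.2), for suitable $d\in C$ of arbitrarily small norm.

**Remark 2.1.1.**

Every vector lattice has (Q), with $g'=g\vee0$. Also, (2.2) gives $\pm2g'\le a+b$. Hence (Q) passes from $Y$ to each $Y_u$.

**Proposition 2.1.1.**

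The saddle point property implies (Q), and the asymptotic saddle point property implies (AQ).

**Proof.**

Take $f(t)=t^2b-2tg$ and the single constraint $-t\le0$. Then (2.1) says that $0$ is an $S(a)$-solution. For a multiplier $r$, condition (i) is (2.2) with $g'=g+r/2$. The asymptotic case is the same. ∎

**Proposition 2.1.2.**

Let the ordered Banach space $Y$ have compact intervals for a topology weaker than the norm topology. Then the asymptotic saddle point property implies the saddle point property.

**Proof.**

Choose $d_n$ and $R_n=(r_{n1},\dots,r_{nk})$ as in Definition 1.2., with $\|d_n\|<2^{-n}$, and put $d=\sum d_n$. Condition (ii) with $R=0$ and condition (i) with $t=t_1$ give
$$\sum_j|h_j(t_1)|\,r_{nj}\le f(t_1)-f(t_0)+2e+\bigl(2+(t_1-t_0)^2\bigr)d .$$
So the $r_{nj}$ lie in a fixed order interval. Since $d_n\to0$ and $C$ is closed, any cluster point $R_0$ of $(R_n)$ satisfies (i) and (ii). ∎

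**Remark 2.1.2.**

For $e=0$, multipliers exist for every closed cone. If $f'(t_0)=0$, take $R_0=0$. Otherwise $t_0$ is an endpoint of $F$, and some active constraint has $h_j'(t_0)\ne0$. Then $r_j=-f'(t_0)/h_j'(t_0)$ lies in $C$, and convexity gives (1.1) with the other multipliers zero. All the information in Definition 1.2. therefore comes from approximate solutions.

### 2.2. Primal and Dual Spaces

In this section $Y$ is an ordered Banach space. We identify a polynomial $P(t)=y_0+ty_1+t^2y_2$ with an element of $Y^3$. It is paired with $m=(m_0,m_1,m_2)\in(Y^*)^3$ by $\langle P,m\rangle=\sum m_i(y_i)$.

Let $I$ be $\mathbb R$ or $\mathbb R_+$. We write $\mathrm{Pos}_I(Y)$ for the cone of polynomials with $P(I)\subset C$. We write $\Sigma_I$ for the convex cone generated by the triples $(\varphi,t\varphi,t^2\varphi)$ with $\varphi\in C^+$ and $t\in I$.

**Proposition 2.2.1.**

If $m$ is nonnegative on $\mathrm{Pos}_I(Y)$, then $m$ lies in the norm closure of $\Sigma_I$.

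**Proof.**

By the bipolar theorem, $m$ lies in the weak* closure of $\Sigma_I$. Let $B$ be the convex hull of the points $(1,t,t^2)/(1+t^2)$, $t\in I$. It is a bounded subset of the plane $v_0+v_2=1$. Given $\varepsilon>0$, enclose $B$ in a polygon in this plane such that each vertex $v^i$ differs by at most $\varepsilon$, coordinatewise, from some $\tilde v^i\in B$.

The cone $\Sigma'=\{\sum_i\varphi_i\otimes v^i:\varphi_i\in C^+\}$ contains $\Sigma_I$. In such a representation, $\sum\varphi_i$ is the sum of the first and last components of the triple. Thus the $\varphi_i$ stay bounded on bounded subsets of $\Sigma'$, and $\Sigma'$ is weak* closed by the Krein–Šmulian theorem.

Hence $m=\sum\varphi_i\otimes v^i$. The triple $\tilde m=\sum\varphi_i\otimes\tilde v^i$ belongs to $\Sigma_I$, and each component of $m-\tilde m$ lies between $\pm\varepsilon(m_0+m_2)$. ∎

**Proposition 2.2.2.**

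If $Y$ has (AQ), then $Y^{**}$ has (Q).

**Proof.**

Let $\mathcal A$ consist of the polynomials $P'(t)+tc$ with $P'\in\mathrm{Pos}_{\mathbb R}(Y^{**})$ and $0\le c\in Y^{**}$. We must show that $\mathrm{Pos}_{\mathbb R_+}(Y^{**})\subset\mathcal A$. The element $c$ is dominated by the value of the polynomial at $t=1$. So $\mathcal A$ is weak* closed, again by the Krein–Šmulian theorem.

Suppose that $P\in\mathrm{Pos}_{\mathbb R_+}(Y^{**})\setminus\mathcal A$. Then some $m\in(Y^*)^3$ is nonnegative on $\mathcal A$ and has $\langle P,m\rangle<0$. By (AQ), every element of $\mathrm{Pos}_{\mathbb R_+}(Y)$ is a norm limit of elements of $\mathcal A$. Therefore $m$ is nonnegative on $\mathrm{Pos}_{\mathbb R_+}(Y)$, and it lies in the norm closure of $\Sigma_{\mathbb R_+}$ by Proposition 2.2.1. But $P$ is nonnegative on that closure, a contradiction. ∎

**Theorem 2.2.1.**

Suppose that every principal ideal of $Y^*$ is a JB-algebra, or that $Y^*$ itself is a JB-algebra whose identity is an order unit. Then $Y$ has the asymptotic saddle point property.

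**Proof.**

Let $t_0$ be an $S(e)$-solution and put $P=f-f(t_0)+e$, so that $P(F)\subset C$. We show that $P$ lies in the norm closure of the cone
$$\Bigl\{P'-\sum_j h_jr_j:\ P'\in\mathrm{Pos}_{\mathbb R}(Y),\ r_j\in C\Bigr\}.$$
This is enough. Indeed, a polynomial with small coefficients is bounded below by $-(1+(t-t_0)^2)d$ for a small $d\in C$. We then obtain (1.1) for the regularized problem, with error $e+d$.

For a real polynomial $h=\alpha_0+\alpha_1t+\alpha_2t^2$, write $m[h]=\sum\alpha_im_i$. If $P$ is not in the closure, there is an $m$ that is nonnegative on $\mathrm{Pos}_{\mathbb R}(Y)$ and satisfies
$$\langle P,m\rangle<0,\qquad m[h_j]\le0\quad(j=1,\dots,k). \tag{2.3}$$

Approximate $m$ in norm by an element $m'$ of $\Sigma_{\mathbb R}$. Then all $m'[h_j]$ are dominated by one small $\varphi\in C^+$. By Slater's condition, adding a fixed multiple of $(\varphi,t_1\varphi,t_1^2\varphi)$ restores (2.3). So we may assume that
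$$m=\sum_i(\varphi_i,s_i\varphi_i,s_i^2\varphi_i),\qquad\varphi_i\in C^+,\ s_i\in\mathbb R .$$

We may also assume that $Y^*_{m_0}$ is a JB-algebra with identity $m_0$. Under the second hypothesis, this is achieved by adding a small multiple of the identity at the point $t_1$, and transporting the product by $U_{m_0^{1/2}}$.

Put $x=m_1$. Since $U_{x-sm_0}y=U_xy-2s\,x\circ y+s^2y$, we have the inequality of Kadison (1952):
$$0\le\sum_iU_{x-s_im_0}\varphi_i=m_2-x\circ x .$$
The leading coefficient of $h_j$ is nonnegative, so $h_j(x)\le m[h_j]\le0$. Thus the spectrum of $x$ lies in $F$.

Take fine continuous partitions of unity $(\chi_l)$ on this spectrum, with points $\lambda_l$ in the support of $\chi_l$. As $f_2\in C$,
$$\langle P,m\rangle\ge\langle P,(m_0,x,x\circ x)\rangle=\lim\sum_l\langle P(\lambda_l),\chi_l(x)\rangle\ge0 .$$
This contradicts (2.3). ∎

## 3. THE JORDAN STRUCTURE

In Sections 3.1. and 3.2., $(M,C)$ is a space with compact intervals, an order unit $u$ and property (Q). It carries the order unit norm, and $V$ is its predual.

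We identify $M$ with the space of continuous affine functions on the compact set of all its states, so that $u=1$. **Products, squares and roots written without $\circ$ are pointwise operations on functions.** With this convention, (2.1) reads $g\le\sqrt{ab}$, and (2.2) reads $g'^2\le ab$. In particular, for $a,b\in C$ the relation $w^2\le ab$ is preserved by weak* limits and by order automorphisms.

### 3.1. Disjoint Elements and Projections

We shall often use that, for real $\alpha,\beta\ge0$,
$$(\sqrt\alpha-\sqrt\beta)^2\le|\alpha-\beta|,\qquad(\sqrt\alpha-\sqrt\beta)^2\max(\alpha,\beta)\le(\alpha-\beta)^2. \tag{3.1}$$

**Proposition 3.1.1.**

(a) If $a,b,v\in C$ and $(\sqrt a-\sqrt b)^2\le v$, then $b=a+2w+c$ for some $w,c\in M$ with
$$0\le c\le v,\qquad w^2\le ac,\qquad(\sqrt a-\sqrt b)^2\le c\le(\sqrt a+\sqrt b)^2 .$$

(b) If $\|y\|\le1$, $v\in C$ and $y^2\le v$, there is a $c\in C$ with $c\le v$, $c\le6u$ and $y^2\le6c$.

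**Proof.**

(a) We have $g=(a+b-v)/2\le\sqrt{ab}$. Take $g'$ from (Q), and put $c=a+b-2g'$ and $w=g'-a$. The bounds on $c$ follow from $g'\ge g$ and $|g'|\le\sqrt{ab}$. Moreover, $ac-w^2=ab-g'^2\ge0$.

(b) By (3.1), part (a) applies with $a=u$ and $b=u+y$. Since $(1+\sqrt{1+y})^2\le6$, we get $c\le6u$ and
$$y^2=(1-\sqrt{1+y})^2(1+\sqrt{1+y})^2\le6c .$$ ∎

**Definition 3.1.1.**

Two elements $a,b\in C$ are *disjoint* if $[0,a]\cap[0,b]=\{0\}$. A *projection* is an element $p\in[0,u]$ that is disjoint from $q=u-p$. For such a pair we define the subspaces
$$W=\{w:w^2\le\lambda pq\text{ for some }\lambda\},\qquad N_q=\{y:y^2\le\lambda q\text{ for some }\lambda\}.$$
As before, $M_p$ and $M_q$ are the principal ideals, with the convention that the ideal of $0$ is $\{0\}$.

Every extreme point $p$ of $[0,u]$ is a projection, because $0\le c\le p,q$ gives $p\pm c\in[0,u]$. The roles of $p$ and $q$ are symmetric throughout.

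**Proposition 3.1.2.**

(a) $M_p\cap W=M_q\cap W=\{0\}$.

(b) If $c\in M_q$ and $0\le c\le u$, then $c\le q$.

(c) If $y\in N_q$ and $\|y\|\le1$, then $y^2\le36q$.

**Proof.**

(a) Let $|y|\le p$ and $y^2\le\lambda pq$. By (3.1), $(\sqrt p-\sqrt{p+y})^2\le\lambda q$. Proposition 3.1.1. (a) gives an element $c$ with
$$(\sqrt p-\sqrt{p+y})^2\le c,\qquad c\le\lambda q,\qquad c\le6p .$$
Disjointness forces $c=0$, so $y=0$.

(b) For some $\lambda$ we have $(\sqrt p-\sqrt{u-c})^2\le|q-c|\le\lambda q$. Hence $u-c=p+2w+c'$ with $0\le c'\le\lambda q$ and $w^2\le pc'$. Thus $w\in W$, and also $2w=q-c-c'\in M_q$. By (a), $w=0$, so $q-c=c'\ge0$.

(c) Apply Proposition 3.1.1. (b) with $v=\lambda q$. The resulting $c$ lies in $M_q\cap[0,6u]$, so $c\le6q$ by (b). ∎

The estimate in (c) does not depend on $\lambda$. This is what permits the passage to the limit in the next proof.

**Theorem 3.1.1.**

For every projection $p$,
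$$M=M_p\oplus W\oplus M_q,\qquad N_q=W\oplus M_q .$$
The associated linear projections $P_2,P_1,P_0$ onto $M_p,W,M_q$ are weak* continuous. The maps $P_2$ and
$$\delta_\tau=\tau^2P_2+\tau P_1+P_0\qquad(\tau\in\mathbb R)$$
are positive.

**Proof.**

*Step 1.* Let $0\le x\le u$ and $n\ge1$. By (3.1), the function $(\sqrt{nq}-\sqrt{nq+x})^2$ is at most $1\le2p$ where $p\ge\frac12$. It is at most $2/n$ where $q\ge\frac12$. Proposition 3.1.1. (a) therefore gives
$$x=c_n+2w_n,\qquad0\le c_n\le2p+\tfrac2nu,\qquad w_n^2\le nq\,c_n .$$
Thus $w_n\in N_q$ and $\|w_n\|\le2$. Proposition 3.1.2. (c) yields $w_n^2\le144q$ for every $n$. Taking a weak* cluster point, we obtain
$$x=c+y,\qquad0\le c\le2p,\quad y\in N_q. \tag{3.2}$$

*Step 2.* Suppose that $b\ge\varepsilon u$ with $\varepsilon>0$, that $0\le a\in M_p$, and that $b-a\in N_q$. By (3.1), $(\sqrt a-\sqrt b)^2\le(b-a)^2/\varepsilon\le\lambda q$. Hence
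$$b=a+2w+c,\qquad0\le c\in M_q,\quad w^2\le ac, \tag{3.3}$$
and in particular $w\in W$.

For $y\in N_q$ with $\|y\|\le\frac12$, take $a=p$ and $b=u+y$. This gives $y=2w+c-q\in W+M_q$. The inclusion $W+M_q\subset N_q$ is clear.

*Step 3.* If $y\in M_p\cap N_q$, then $y\in W$, as one sees by considering the sets $p\ge\frac12$ and $q\ge\frac12$ separately. So $y=0$ by Proposition 3.1.2. (a). Together with (3.2) and $M_q\cap W=\{0\}$, this proves both direct sum formulas. By (3.2), $P_2$ is positive.

For $b\ge\varepsilon u$, apply (3.3) with $a=P_2b$. Then $\delta_\tau b=\tau^2a+2\tau w+c\ge0$. Since $C$ is closed, the same holds for all $b\ge0$.

*Step 4.* If $\|x\|\le1$, then $P_2x\in[-p,p]$. Also, $x-P_2x$ lies in the set $\{y:\|y\|\le2,\ y^2\le144q\}\subset N_q$. Both sets are weak* compact, and the decomposition is unique. Therefore $P_2$ is weak* continuous on the unit ball, and hence on $M$ by the Krein–Šmulian theorem. The same holds for $P_0$ by symmetry, and so for $P_1$. ∎

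### 3.2. The Product

A bounded operator $T$ is an *order derivation* if $\exp(sT)$ is positive for all real $s$. By the Lie–Trotter formulas, linear combinations and commutators of order derivations are again order derivations. Let $\Pi$ be a positive functional or operator, and let $y\ge0$ with $\Pi y=0$. Expanding $\Pi\exp(sT)y\ge0$ at $s=0$ gives
$$\Pi Ty=0,\qquad\Pi T^2y\ge0. \tag{3.4}$$
In particular,
$$P_2TP_0=P_0TP_2=0. \tag{3.5}$$

For a projection $p$ we put
$$T_p=P_2+\tfrac12P_1,\qquad\sigma_p=\delta_{-1}=P_2-P_1+P_0 .$$
As $\exp(sT_p)=\delta_{\exp(s/2)}$, the operator $T_p$ is an order derivation, and $T_pu=p$. The map $\sigma_p$ is an involutive order automorphism fixing $u$, so it is an isometry. Finally, $2T_p-I=P_2-P_0$ maps $[-u,u]$ into itself.

**Proposition 3.2.1.**

For any two projections $p$ and $r$, we have $T_pr=T_rp$.

**Proof.**

Put $z=T_pr-T_rp$, and let the $P_i$ belong to $p$. Since $r=T_rp+T_rq$, formula (3.5) gives
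$$P_2z=P_2r-P_2T_rp=P_2T_rq=0,\qquad P_0z=-P_0T_rp=0 .$$
So $\sigma_pz=-z$. By symmetry, $\sigma_rz=-z$.

Let $x=(2T_p-I)(2r-u)$ and $y=(2T_r-I)(2p-u)$. Then $x-y=4z$, $\sigma_px=x$ and $\sigma_ry=y$. Consequently
$$\sigma_p\sigma_ry=\sigma_p(x-4z)=y+8z,\qquad\sigma_p\sigma_rz=z .$$
It follows that $(\sigma_p\sigma_r)^ny=y+8nz$ for all $n$. As $\sigma_p\sigma_r$ is an isometry, $z=0$. ∎

Let $L$ be the linear span of the projections. By the Krein–Milman theorem, the convex hull of the elements $2r-u$, with $r$ a projection, is weak* dense in the unit ball of $M$.

For $x=\sum\alpha_ip_i\in L$, put $T_x=\sum\alpha_iT_{p_i}$. This is a weak* continuous order derivation. By Proposition 3.2.1., $T_x(2r-u)=(2T_r-I)x$. Hence $\|T_x\|\le\|x\|$, and in particular $T_x$ depends only on $x$. Moreover, $T_xu=x$, $T_u=I$, and $T_xy=T_yx$ for $x,y\in L$.

**Proposition 3.2.2.**

For every $x\in L$, we have $T_xx\ge0$.

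**Proof.**

The bidual $M^{**}$ has compact intervals and order unit $u$. It has (Q) by Proposition 2.2.2. So everything proved so far applies to $M^{**}$.

We first check that the two constructions are compatible. Let $p\in M$ be a projection. The maps $P_2^{**}$ and $\delta_\tau^{**}$ are positive. For $0\le y\le u$ in $M^{**}$ we thus have
$$0\le P_2^{**}y\le p,\qquad0\le P_0^{**}y\le q,\qquad(P_1^{**}y)^2\le4(P_2^{**}y)(P_0^{**}y).$$
If also $y\le p$ and $y\le q$, all three components vanish. So $p$ is a projection of $M^{**}$. By the displayed inequalities and the uniqueness of the decomposition, its linear projections there are the $P_i^{**}$. Consequently the operator attached to $x\in L$ in $M^{**}$ is $T=T_x^{**}$.

It suffices to prove $\psi(T_xx)\ge0$ for every extreme state $\psi$ of $M$. Subtracting $\psi(x)u$ from $x$ lowers $\psi(T_xx)$ by $\psi(x)^2$. So we may assume that $\psi(x)=0$ and $\|x\|\le1$.

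At an extreme point, a continuous function equals the infimum of its continuous affine majorants (Alfsen (1971), Proposition I.4.1). Hence there are $v_n\in M$ with $v_n\ge x^2$ and $\psi(v_n)\to0$. Apply Proposition 3.1.1. (b) to each $v_n$, and take a weak* cluster point in $M^{**}$. We obtain $c\in M^{**}$ with
$$0\le c\le6u,\qquad\psi(c)=0,\qquad x^2\le6c .$$

By compactness and Zorn's lemma, the set $\{y\in M^{**}:c/6\le y\le u,\ \psi(y)=0\}$ has a maximal element $q$. If $0\le d\le q$ and $d\le u-q$, then $q+d$ belongs to this set, so $d=0$. Thus $q$ is a projection of $M^{**}$, and $x\in N_q$.

By Theorem 3.1.1., $x=w+x_0$ with $w\in W$ and $x_0\in(M^{**})_q$. Proposition 3.2.1. in $M^{**}$ gives
$$Tq=T_qx=\tfrac12w+x_0,\qquad\text{that is,}\qquad x=2Tq-x_0 .$$
The ideal $(M^{**})_q$ is spanned by positive elements annihilated by $\psi$. So (3.4) gives $\psi(Tx_0)=0$, and then $\psi(Tx)=2\psi(T^2q)\ge0$. ∎

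**Proposition 3.2.3.**

There is a commutative, bilinear, separately weak* continuous product on $M$ such that $x\circ y=T_xy$ for $x\in L$ and $y\in M$. It has identity $u$ and satisfies
$$\|x\circ y\|\le\|x\|\,\|y\|,\qquad x\circ x\ge0 .$$

**Proof.**

Let $0\le\varphi\in V$. By Proposition 3.2.2., $\varphi(T_xy)$ is a positive semidefinite symmetric form on $L$. Let $H$ be the associated Hilbert space. The unit ball of $L$ is bounded in $H$, and it is weak* dense in the unit ball of $M$. The Cauchy–Schwarz inequality therefore gives
$$\|\varphi T_x\|\le\|\varphi\|^{1/2}\varphi(T_xx)^{1/2}.$$
So the map $x\mapsto\varphi T_x$ from $L$ to $V$ factors through $H$. Hence the set $\{\varphi T_x:x\in L,\ \|x\|\le1\}$ has a weakly compact closure $B$ in $V$.

Given $x\in M$ with $\|x\|\le1$, choose a net $(x_\alpha)$ in the unit ball of $L$ converging weak* to $x$. A weak cluster point of $(\varphi T_{x_\alpha})$ is an element $\Lambda(\varphi,x)\in B$ with
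$$\langle\Lambda(\varphi,x),y\rangle=\varphi(T_yx)\qquad\forall\,y\in L. \tag{3.6}$$
This equation determines $\Lambda(\varphi,x)$. As $V$ is spanned by its positive elements, $\Lambda$ extends to a bilinear map $V\times M\to V$ satisfying (3.6). It obeys $\|\Lambda(\varphi,x)\|\le\|\varphi\|\,\|x\|$.

Define $x\circ y\in M=V^*$ by $\varphi(x\circ y)=\langle\Lambda(\varphi,x),y\rangle$. This product satisfies the norm inequality and is weak* continuous in $y$. On the weakly compact set $B$, the weak topology coincides with $\sigma(V,L)$. By (3.6), the product is therefore weak* continuous in $x$ on bounded sets, and hence on $M$.

If $x\in L$, then $\Lambda(\varphi,x)=\varphi T_x$, so $x\circ y=T_xy$. By (3.6), also $y\circ x=T_xy$. Commutativity on all of $M$ follows by continuity.

Finally, pass to a subnet for which $x_\alpha$ converges weakly in $H$, to $\xi$ say. Then
$$\varphi(x\circ x)=\lim_\alpha\lim_\beta\varphi(x_\alpha\circ x_\beta)=\|\xi\|_H^2\ge0 .$$
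The cone is weak* closed, so $x\circ x\ge0$. ∎

**Theorem 3.2.1.**

A space $M$ with compact intervals, an order unit $u$ and property (Q) is a JBW-algebra with identity $u$.

**Proof.**

By Proposition 3.2.3., $-u\le x\le u$ implies $0\le x\circ x\le u$. In view of (JB), only the Jordan identity remains to be proved. Write $T_xy=x\circ y$ for all $x,y\in M$, and put $K(x,y)=[T_x,T_y]$.

Let $A$ be a weak* continuous order automorphism fixing $u$. It permutes the projections, and $AT_pA^{-1}=T_{Ap}$, because Definition 3.1.1. involves only the order and $u$. So $A$ preserves the product. This applies to $\sigma_p$.

It also applies to $\exp(sK(x,y))$ for $x,y\in L$, since $K(x,y)$ is a weak* continuous order derivation annihilating $u$. Thus $K(x,y)$ is a derivation of the product. By separate continuity this holds for all $x,y\in M$. For the same reason, (3.5) holds for every $T_x$.

Fix a projection $p$, and write $E_2=M_p$, $E_1=W$ and $E_0=M_q$. Then $p\circ y=\frac j2y$ for $y\in E_j$. If $z\in E_2+E_0$, then $T_z$ commutes with $\sigma_p$. Together with (3.5), this shows that
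$$T_zE_j\subset E_j\ \ (j=0,1,2),\qquad K(p,z)=0\qquad\text{for }z\in E_2+E_0. \tag{3.7}$$

Consider the symmetric trilinear map
$$J(x,y,z)=K(x,y\circ z)+K(y,z\circ x)+K(z,x\circ y).$$
The Jordan identity says that $J(x,x,x)=0$. By separate continuity, it suffices to prove $J(x,y,p)=0$ for every projection $p$ and all $x\in E_i$, $y\in E_j$. For these elements,
$$J(x,y,p)=\tfrac{j-i}2K(x,y)+K(p,x\circ y).$$
By symmetry there are three cases.

*Case $i=j$.* The product $x\circ y$ is fixed by $\sigma_p$, so (3.7) gives the result.

*Case $i=2$, $j=0$.* By (3.7), $x\circ y\in E_2\cap E_0=\{0\}$. It remains to show $K(x,y)=0$. By the Krein–Milman theorem and continuity, we may assume that $y$ is an extreme point $r$ of $[0,q]$.

This $r$ is a projection. Indeed, if $0\le d\le r$ and $d\le u-r$, then $r\pm d\in[0,q]$ by Proposition 3.1.2. (b), so $d=0$. Since $x\in M_p\subset M_{u-r}$, formula (3.7) for the projection $r$ gives $K(r,x)=0$.

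*Case $i=1$, $j\in\{0,2\}$.* Now $x\circ y\in E_1$. So $D=J(x,y,p)$ is a derivation that anticommutes with $\sigma_p$. Direct evaluation gives
$$K(x,y)p=\tfrac{j-1}2\,x\circ y,\qquad K(p,x\circ y)p=-\tfrac14\,x\circ y .$$
Hence $Dp=0$, and therefore $[D,T_p]=T_{Dp}=0$. As $\sigma_p$ is a polynomial in $T_p$, the operator $D$ also commutes with $\sigma_p$. Thus $D=0$. ∎

### 3.3. The Saddle Point Theorems

**Theorem 3.3.1.**

Let $Y$ be a Banach space ordered by a closed, normal and generating cone. The following statements are equivalent:

(a) $Y$ has the asymptotic saddle point property.

(b) $Y$ has (AQ).

(c) Every principal ideal of $Y^{**}$ is a JBW-algebra.

(d) $Y^*$ has the saddle point property.

(e) Every principal ideal of $Y^*$ is a JBW-algebra.

If $Y^{**}$ has an order unit $u$, in particular if $u$ is an order unit of $Y$, these are also equivalent to:

(f) $Y^{**}$ is a JBW-algebra with identity $u$.

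**Proof.**

Proposition 2.1.1. gives (a)⇒(b). If (b) holds, then $Y^{**}$ has (Q) by Proposition 2.2.2. Its principal ideals have (Q) and compact intervals, so Theorem 3.2.1. gives (c). When the order unit exists, (f) is a special case of (c).

Assume (c) or (f). Theorem 2.2.1., applied to $Y^*$, shows that $Y^*$ has the asymptotic saddle point property. Proposition 2.1.2., for the weak* topology, then gives (d).

The implication (d)⇒(e) follows from Proposition 2.1.1., Remark 2.1.1. and Theorem 3.2.1. Finally, (e)⇒(a) is Theorem 2.2.1. ∎

**Theorem 3.3.2.**

Let $Y$ have compact intervals. The following statements are equivalent:

(a) $Y$ has the saddle point property.

(b) $Y$ has (Q).

(c) For every nonzero $u\in C$, the ideal $Y_u$ is a JBW-algebra with identity $u$.

If $Y$ has an order unit, it is enough to require (c) for one order unit.

**Proof.**

The implications (a)⇒(b)⇒(c) follow from Proposition 2.1.1., Remark 2.1.1. and Theorem 3.2.1.

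Assume (c), and let a problem $(QP)$ and an $S(e)$-solution be given. As $C$ is generating, some $Y_u$ contains $e$ and the coefficients of $f$. If $Y$ has an order unit, any order unit will do for $u$.

The bidual of $Y_u$ is a JBW-algebra. By Theorem 3.3.1. and Proposition 2.1.2., $Y_u$ has the saddle point property. The saddle point obtained in $Y_u$ is also one in $Y$, since condition (ii) needs checking only for $R=0$. ∎

The last theorem contains a characterization of JBW-algebras that makes no reference to optimization.

**Corollary 3.3.1.**

Let $M$ be an order unit space that is a dual Banach space with a weak* closed cone. Then $M$ is a JBW-algebra if and only if the following holds for all $a,b\ge0$ and all $g\in M$:

$$g\le\sqrt{ab}\ \text{ on the states}\quad\Longrightarrow\quad|g'|\le\sqrt{ab}\ \text{ on the states, for some }g'\ge g .$$

**Remark 3.3.1.**

The self-adjoint part of every von Neumann algebra has the saddle point property, and that of every C*-algebra has the asymptotic one. For a closed generating cone in a finite dimensional space, condition (c) of Theorem 3.3.2. means that the cone is symmetric, by the Koecher–Vinberg theorem.

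The implication (f)⇒(e) of Theorem 3.3.1. can also be obtained from the self-polar forms of Haagerup and Hanche-Olsen (1984). Our proof does not use modular theory.

**Remark 3.3.2.**

The sufficiency part does not extend to quadratic problems in arbitrarily many variables. Let $Y$ be the space of real affine functions on the circle $\{\zeta\in\mathbb C:|\zeta|=1\}$, ordered pointwise. It is order isomorphic to the JBW-algebra of real symmetric $2\times2$ matrices. For $x\in\mathbb C$ and $z\in\mathbb R$, put
$$f(x,z)(\zeta)=|x|^2+z^2+2z\,\mathrm{Re}(\zeta x)+2\,\mathrm{Re}(\bar\zeta x)+2z .$$
Then
$$f(x,z)(\zeta)+1=|x+z\bar\zeta+\zeta|^2+2z\,(1-\mathrm{Re}\,\zeta^2).$$
So $f$ is convex, and the origin is an $S(1)$-solution under the constraint $z\ge0$. The Lagrangian $f-zr$ can be bounded below only if $r(\zeta)=2(1-\mathrm{Re}\,\zeta^2)$. This function does not belong to $Y$. Thus there is no saddle point, whatever error is allowed.

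**Remark 3.3.3.**

Compactness of the intervals is used in Theorem 3.1.1., in the existence of projections and in the extension of the product. We have not determined whether monotone completeness, with JB-algebras in place of JBW-algebras, can replace it in Theorem 3.3.2.
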